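# Recovering linear dynamics from slowly sampled Gaussian data: A free probability approach to aliasing

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary linear system with Gaussian noise is in general not determined by records taken more slowly than it evolves. This is the aliasing problem of continuous-time econometrics and the subsampling problem of causal discovery. We show that the ambiguity disappears in high dimensions if the unknown noise covariance has a generic orientation, which is the assumption behind the Trace Method. The system matrix may be dense and non-normal, and it may oscillate far above the Nyquist frequency. A second-order trace criterion recovers it exactly, apart from an unavoidable sign for even subsampling factors. The error probability is exponentially small in the effective number of oscillating modes, and in continuous time this order is optimal. The criterion also identifies the sampling rate and leads to a polynomial-time algorithm. It gives a consistent estimator once the sample size grows faster than the dimension.

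## 1 Motivation

Time series in neuroscience, climate research and economics are often recorded on a coarser time scale than the one on which their components interact. We consider the two standard linear models for a stationary process in $\mathbb R^n$:

$$dX_t=AX_t\,dt+\Sigma^{1/2}dw_t,\quad\text{observed at integer times},\tag{C}$$

$$X_{t+1}=AX_t+E_t,\quad\text{observed at every $m$-th step}.\tag{D}$$

Here $w$ is a Brownian motion and the $E_t$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $A$ contains the direct causal effects. Both $A$ and $\Sigma$ are unknown. We treat the models together with the following notation.

| | $F(A)$ | $L_A(M)$ | $\ell(a,b)$ |
|---|---|---|---|
| (C) | $e^A$ | $-AM-MA^T$ | $-a-b$ |
| (D) | $A^m$ | $M-AMA^T$ | $1-ab$ |

The law of the records is equivalent to their transition matrix $\Phi$ and their covariance $\Gamma$, which satisfy

$$\Phi=F(A),\qquad \Sigma=L_A(\Gamma).\tag{1}$$

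Every real $B$ with $F(B)=\Phi$ and $L_B(\Gamma)\succeq0$ therefore explains the data equally well.

Phillips (1973) posed this identification problem for (C). Hansen and Sargent (1983) showed that positivity of the noise covariance usually leaves finitely many solutions, but need not leave only one. Uniqueness has been obtained from known linear restrictions on $A$ (Phillips, 1973; Blevins, 2017) or by excluding frequencies above $\pi$, an assumption that is still in use (e.g. Bhandari, 2026). For (D), Gong et al. (2015) and Tank et al. (2019) proved identifiability results for independent non-Gaussian shocks. Graphical methods return an equivalence class (Plis et al., 2015). To our knowledge, no earlier result identifies an unstructured $A$ when the noise is Gaussian with an unknown, unstructured covariance.

Our tool comes from a different problem. The Trace Method (Janzing et al., 2010) tells cause from effect by assuming that a linear mechanism is not adjusted to the covariance of its input. Zscheischler, Janzing and Zhang (2011) formalized this by fixing the mechanism and drawing the covariance from a rotation invariant ensemble. The correct model then obeys the trace identities of free probability, and convexity forces the reversed model to violate one of them.

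We apply their assumption to the pair $(A,\Sigma)$ and obtain four results. First, one scalar criterion separates $A$ from all its aliases (Section 2.1), with an optimal error exponent in case (C) (Section 2.4). Second, it identifies $m$ and distinguishes (C) from (D) (Section 2.2). Third, $k$ records suffice for consistent estimation whenever $k/n\to\infty$, without any eigenvalue gap (Section 2.3). Finally, $A$ can be computed from $(\Phi,\Gamma)$ in polynomial time, although there may be exponentially many aliases (Section 3).

**Free independence** explains why this is possible. Let $\tau_n=\operatorname{tr}/n$, and let $\operatorname{var}(M)=\tau_n(M^2)-\tau_n(M)^2$ be the variance of the spectrum of a symmetric $M$. If $\Sigma$ is asymptotically free from the matrices $P,Q$ (Voiculescu et al., 1992), then

$$\tau_n(\Sigma P)\approx\tau_n(\Sigma)\tau_n(P),\tag{2}$$

$$\tau_n(\Sigma P\Sigma Q)\approx\tau_n(\Sigma)^2\tau_n(PQ)+\operatorname{var}(\Sigma)\tau_n(P)\tau_n(Q).\tag{3}$$

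Suppose for illustration that $A$ is normal, with eigenvalues $a_i$, and that $P,Q$ are spectral projections of $A$. In the eigenbasis, passing to an alias with eigenvalues $b_i$ multiplies the entry $(i,j)$ of $\Sigma$ by $\ell(b_i,\bar b_j)/\ell(a_i,\bar a_j)$. This factor is one on the diagonal, so (2) notices nothing. Identity (3) is the polarized form of equation (9) of Zscheischler et al. (2011). It says that the true noise couples all groups of modes equally strongly, and an alias destroys this balance.

## 2 Theory

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The symmetric $n\times n$ matrices form a Euclidean space of dimension $N=n(n+1)/2$, on which $L_A$ acts. Let $\Pi M=M-\tau_n(M)I$, so that $\operatorname{var}(M)=\|\Pi M\|_F^2/n$.

Our model assumption is that $n\ge3$, that $A$ is fixed, and that

$$\Sigma=UDU^T,\qquad 0<\|\Pi\Sigma\|\le\kappa\sqrt{\operatorname{var}(\Sigma)}.\tag{4}$$

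Here $U$ is uniform on $O(n)$ and $D$ is an unknown positive diagonal matrix. If $D$ is random and independent of $U$, we condition on it. The inequality prevents a few outlying eigenvalues from carrying all the anisotropy.

**Definition 1 (regular systems and aliases)**
For $R\ge1$, let $\mathcal A_R$ be the set of real stable matrices $B$ such that $\|B\|$, $\|L_B^{-1}(I)\|$ and $\|L_{B^T}^{-1}(I)\|$ are at most $R$. An *alias* of $A$ is a $B\in\mathcal A_R$ with $F(B)=F(A)$. It is *trivial* if $B=A$, or if $B=-A$ in case (D) with even $m$.

We assume $A\in\mathcal A_R$ throughout. The bound $R$ is arbitrary and unrelated to the Nyquist frequency. Trivial aliases cannot be excluded, since they give the same $\Phi$ and $\Gamma$ for the same $\Sigma$.

For $B\in\mathcal A_R$ we have

$$\|L_B\|\le2R,\qquad\|L_B^{-1}\|\le R,\tag{5}$$

whether the symmetric matrices carry the operator norm or the Frobenius norm. Indeed, in case (C), $L_B^{-1}(M)=\int_0^\infty e^{tB}Me^{tB^T}dt$. This map preserves positivity, which gives the operator norm bound. The Frobenius bound follows from

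$$|\langle M',L_B^{-1}M\rangle|^2\le\int\|M'e^{tB}\|_F^2\,dt\int\|e^{tB}M\|_F^2\,dt\le R^2\|M'\|_F^2\|M\|_F^2 .$$

In case (D) the integrals become sums, and $I+BB^T\preceq L_B^{-1}(I)$ gives the bound on $L_B$. If $B$ has eigenvalues $b_i$, then $L_B$ has eigenvalues $\ell(b_i,b_j)$, $i\le j$. By (5) their moduli lie in $[1/R,2R]$.

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$.

### 2.1 The true matrix and its aliases

We score a candidate by the spectral variance of the noise covariance it implies, corrected for the change of volume.

**Definition 2 (second-order delta)**

$$\Delta(B):=\log\operatorname{var}\big(L_B(\Gamma)\big)-\frac2N\log|\det L_B| .$$

Up to an affine transformation, this is the negative profile log-likelihood when $\Sigma$ is a multiple of $I$ plus an isotropic Gaussian matrix. We do not assume that model. Jacobian corrections also occur in information-geometric causal inference (Daniušis et al., 2010).

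Let $\varphi_i$ be the eigenvalues of $\Phi$ and $\theta_i$ their arguments. We define the effective number of oscillating modes as

$$\nu:=\sum_i\sin^2\theta_i .$$

In case (D) with odd $m$, we instead take the minimum of this sum and $\sum_i\cos^2\theta_i$. The number $\nu$ is observable. It is of order $n$ unless almost all eigenvalues cluster along one axis.

**Theorem 1 (exact identification)**
*Assume (4), and let $\Phi$ have distinct eigenvalues. In case (D), assume also $m\ge2$ and $|\varphi_i|\ge1/R$ for all $i$. Then, with probability at least $1-2e^{-c\nu}$,*

$$\Delta(B)>\Delta(A)\quad\text{for every nontrivial alias }B.$$

*The constant $1/c$ is bounded by a fixed power of $2\kappa R$ in case (C), and of $2\kappa Rm$ in case (D).*

Thus, if $\nu$ is of order $n$, even frequencies growing like a small power of $n$ are recovered. All constants in this subsection have the stated polynomial dependence.

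The proof needs three lemmas. The first is a quantitative substitute for asymptotic freeness. Concentration on the orthogonal group was applied to the Trace Method by Janzing et al. (2010) and Jambulapati et al. (2023).

**Lemma 1 (concentration by rotation invariance)**
*Let $W=\sqrt{(N-1)/(n\operatorname{var}\Sigma)}\;\Pi\Sigma$.*

*(a) $W$ has mean zero and covariance operator $\Pi$.*

*(b) If $f$ is 1-Lipschitz, then $\mathbb P(|f(W)-\mathbb Ef(W)|\ge t)\le2e^{-ct^2}$.*

*(c) For every linear operator $Q$ on the symmetric matrices,*

$$\mathbb P\big(|\langle W,QW\rangle-\operatorname{tr}(\Pi Q)|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|}\Big\}\Big).$$

**Proof of Lemma 1:** Conjugation by $O(n)$ acts irreducibly and nontrivially on the traceless symmetric matrices. Hence the mean vanishes and the covariance is a multiple of $\Pi$. Since $\|W\|_F^2=N-1$, the multiple is one.

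Because $D$ commutes with a reflection, we may take $U$ uniform on $SO(n)$. An $L$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24L^2))$ (Meckes, 2019, Theorem 5.17). By (4), the map $U\mapsto W$ is $2\kappa\sqrt n$-Lipschitz. This gives (b).

Adamczak (2015) proved that every centered random vector satisfying (b) obeys the Hanson–Wright bound (c) for deviations of quadratic forms from their means. The constant in (c) depends polynomially on the one in (b). □

For $B\in\mathcal A_R$ put

$$T=L_BL_A^{-1},\qquad\lambda=|\det T|^{2/N},\qquad\tilde T=T/\sqrt\lambda .$$

By (1),

$$e^{\Delta(B)-\Delta(A)}=\operatorname{var}(\tilde T\Sigma)/\operatorname{var}(\Sigma).\tag{6}$$

The singular values $s_1,\dots,s_N$ of $\tilde T$ have product one. By (5) they lie in $[1/\rho,\rho]$, where $\rho=4R^4$. We measure their spread by

$$v(B):=\sum_j(\log s_j)^2 .$$

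Taylor's theorem for the exponential function gives

$$\operatorname{tr}(\tilde T^*\tilde T-1)=\sum_j(s_j^2-1-2\log s_j)\ge2\rho^{-2}v(B),\qquad\|\tilde T^*\tilde T-1\|_F^2\le4\rho^4v(B).\tag{7}$$

The first inequality takes over the role of the Cauchy–Schwarz inequality in Theorem 2 of Zscheischler et al. (2011).

**Lemma 2 (rejecting one competitor)**
*For every fixed $B\in\mathcal A_R$, we have $\mathbb P(\Delta(B)\le\Delta(A))\le2e^{-cv(B)}$.*

**Proof:** Let $\Pi'$ project onto the orthogonal complement of $I$ and $\tilde TI$. Then

$$\|\Pi\tilde T\Sigma\|_F\ge\|\Pi'\tilde T\Sigma\|_F=\|\Pi'\tilde T\Pi\Sigma\|_F .$$

By (6), the event in question implies $\langle W,QW\rangle\le0$, where $Q=\Pi(\tilde T^*\Pi'\tilde T-1)\Pi$.

We have $\|Q\|\le\rho^2$. Moreover, $Q$ differs from $\tilde T^*\tilde T-1$ by an operator of rank at most 4 and norm at most $2\rho^2$. If $v(B)\ge16\rho^4$, then (7) gives $\operatorname{tr}Q\ge\rho^{-2}v(B)$ and $\|Q\|_F^2\le9\rho^4v(B)$. Lemma 1(c) now proves the claim. For smaller $v(B)$ the claim is trivial after decreasing $c$. □

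It remains to show that aliases have large $v(B)$. An alias commutes with $\Phi$, so it is diagonal in the eigenbasis of $\Phi$. Write $a_i=x_i+\mathrm iy_i$ and $b_i=x_i'+\mathrm iy_i'$ for the eigenvalues of $A$ and $B$ that belong to $\varphi_i$. Let $\bar\jmath$ be the index of $\bar\varphi_j$. Since both matrices are real, $a_{\bar\jmath}=\bar a_j$ and $b_{\bar\jmath}=\bar b_j$.

We define a set $\mathcal G$ of symmetries of the plane and a cost $w$. In case (C), $\mathcal G$ consists of $z\mapsto z$ and $z\mapsto\bar z$, and

$$w(z,z')=|y|^2(\operatorname{Im}z-\operatorname{Im}z')^2+n\big((\operatorname{Im}z)^2-(\operatorname{Im}z')^2\big)^2 .$$

In case (D), $\mathcal G$ consists of $z\mapsto\pm z$ and $z\mapsto\pm\bar z$, and

$$w(z,z')=|x|^2(\operatorname{Re}z-\operatorname{Re}z')^2+|y|^2(\operatorname{Im}z-\operatorname{Im}z')^2 .$$

**Lemma 3 (violation by aliasing)**
*If $\Phi$ has distinct eigenvalues, then for every alias $B$ there is a $g\in\mathcal G$ with*

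$$v(B)\ge c\sum_iw(b_i,ga_i).$$

**Proof:** The eigenvalues of $T$ are $\ell(b_i,b_j)/\ell(a_i,a_j)$, $i\le j$. By Weyl's majorant theorem, the logarithms of their moduli are majorized by the logarithms of the singular values (Bhatia, 1997, Chapter II). By convexity,

$$v(B)\ge\sum_{i\le j}\Big(\log\frac{|\ell(b_i,b_j)|}{\sqrt\lambda\,|\ell(a_i,a_j)|}\Big)^2 .$$

This step is the reason why $A$ need not be normal. Consider the $n\times n$ matrix

$$K_{ij}=|\ell(b_i,\bar b_j)|^2-\lambda|\ell(a_i,\bar a_j)|^2 .$$

Both terms are bounded, and each is an entrywise product of two matrices of rank at most two. Hence $K$ has rank at most 8 and

$$\|K\|_F^2\le Cv(B),\qquad\sum_i|K_{ii}|\le\sqrt8\,\|K\|_F .\tag{8}$$

The equation $F(b_i)=F(a_i)$ gives $x_i'=x_i$ in case (C) and $|b_i|=|a_i|$ in case (D). In both cases $K_{ii}=(1-\lambda)\ell(a_i,\bar a_i)^2$. So (8) yields $n|1-\lambda|\le C\sqrt{v(B)}$. The matrix $K'$ obtained by replacing $\lambda$ with 1 therefore satisfies $\|K'\|_F^2\le Cv(B)$ as well.

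In case (C), put $d_i=y_i'^2-y_i^2$. Then

$$K'_{i\bar\jmath}-K'_{ij}=4(y_i'y_j'-y_iy_j),\qquad K'_{i\bar\jmath}+K'_{ij}=2(d_i+d_j).$$

Since $\sum_{i,j}(d_i+d_j)^2\ge2n|d|^2$, we obtain

$$\|y'y'^T-yy^T\|_F^2+n|d|^2\le Cv(B).$$

In case (D), $K'_{ij}=-2(x_i'x_j'-x_ix_j)-2(y_i'y_j'-y_iy_j)$. Replacing $j$ by $\bar\jmath$ changes only the sign of the second term. Thus

$$\|x'x'^T-xx^T\|_F^2+\|y'y'^T-yy^T\|_F^2\le Cv(B).$$

Both cases are completed by an inequality for real vectors $p,q$:

$$\|pp^T-qq^T\|_F^2\ge\tfrac12|p-q|^2|p+q|^2\ge\tfrac12|q|^2\min_\pm|p\mp q|^2 .\tag{9}$$

It holds because $pp^T-qq^T$ is the symmetric part of $(p-q)(p+q)^T$. □

**Proof of Theorem 1:** We may assume that $\nu$ exceeds a large constant, since the claim is otherwise trivial for small $c$. A *root* for index $i$ is a number $z$ with $|z|\le R$ and $F(z)=\varphi_i$. Each index has at most $C$ roots. They are at least $\delta$ apart, where $\delta=2\pi$ in case (C) and $\delta=4/(Rm)$ in case (D).

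*Step 1: every nontrivial alias has $v(B)\ge c\nu$.* In case (C), $y_i'+y_i\equiv2\theta_i$ modulo $2\pi$, so $|b_i-\bar a_i|\ge2|\sin\theta_i|$. In case (D), the map $z\mapsto z^m$ is $m$-Lipschitz on the unit disc, so

$$m|b_i\mp\bar a_i|\ge|\varphi_i-(\pm1)^m\bar\varphi_i| .$$

Hence $\sum_i|b_i-ga_i|^2\ge c\nu$ for each $g\in\mathcal G$ that involves conjugation.

Put $u=|y|^2$ in case (C) and $u=\min\{|x|^2,|y|^2\}$ in case (D). The last bound, applied with $B=A$, shows $u\ge c\nu$.

For the remaining $g$ we have $\sum_i|b_i-ga_i|^2\ge c$. This follows from the separation of the roots, except when $g=-\mathrm{id}$ and $m$ is odd, where it follows from $m|b_i+a_i|\ge2|\varphi_i|$. Finally,

$$w(z,ga_i)\ge u|z-ga_i|^2\tag{10}$$

for every root $z$. Lemma 3 gives $v(B)\ge c\nu$.

*Step 2: summing over the roots.* Fix $g$. Call a root for index $i$ *far* if $|z-ga_i|\ge\delta/2$. At most one root per index is not far. We claim that, for all but $Cu$ indices, every far root has cost $w(z,ga_i)\ge cn$.

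In case (C), at most $u$ indices have $|y_i|>1$. For any other index, a far root has $|\operatorname{Im}z|\ge2$ and thus cost at least $9n$.

In case (D), suppose $|x|\ge|y|$, the other case being symmetric. Then $|x|^2\ge n/(2R^2)$. Let $\varepsilon=\delta^2/40$. At most $u/\varepsilon^2$ indices have $|y_i|>\varepsilon$. Take any other index, and suppose that a root satisfies $|\operatorname{Re}(z-ga_i)|\le\varepsilon$. As $|z|=|a_i|<1$, we get $(\operatorname{Im}z)^2\le3\varepsilon$ and $|z-ga_i|^2\le9\varepsilon<\delta^2/4$. A far root therefore has cost at least $\varepsilon^2|x|^2$. This proves the claim.

For the exceptional indices, far roots have cost at least $cu$ by (10). So for any fixed $c_1>0$,

$$\sum_i\sum_{z\text{ far}}e^{-c_1w(z,ga_i)}\le C(ne^{-cn}+ue^{-cu})\le1$$

once $\nu$ is large, because $n\ge\nu$ and $u\ge c\nu$. Consequently,

$$\sum_{B\text{ alias}}e^{-c_1\sum_iw(b_i,ga_i)}\le\prod_i\Big(1+\sum_{z\text{ far}}e^{-c_1w(z,ga_i)}\Big)\le e .$$

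*Step 3: the union bound.* Average the two lower bounds on $v(B)$ from Step 1 and Lemma 3, and apply Lemma 2. For a suitable $c_1$, the failure probability is at most

$$2e^{-c_1\nu}\sum_{g\in\mathcal G}\sum_{B\text{ alias}}e^{-c_1\sum_iw(b_i,ga_i)}\le8e\cdot e^{-c_1\nu}.$$

Decreasing the constant in the exponent gives the stated bound. □

A real spectrum has $\nu=0$ but is easier. If all $\varphi_i$ are real and distinct, then all $b_i$ are real, and nontrivial aliases exist only in case (D) with even $m$. The proof then applies with $\mathcal G=\{\pm\mathrm{id}\}$, with $u=|x|^2$, and with $n$ in place of $\nu$.

### 2.2 Detecting the sampling rate

The factor $m$ is often unknown, and so is whether the system runs in discrete time at all. We label model (C) by $m=\infty$ and compute the delta of each candidate with the operator $L_B$ of its own model.

**Theorem 2 (violation by a wrong rate)**
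*Let $\mathcal M$ be a finite subset of $\{1,2,\dots,\infty\}$ that contains the true $m$. Assume (4). Let the eigenvalues of $\Phi$ be distinct, and let their moduli have empirical variance at least $\eta>0$. Then, with probability at least $1-Ce^{-cn^2}$, we have $\Delta(B)>\Delta(A)$ for every $m'\in\mathcal M\setminus\{m\}$ and every $B\in\mathcal A_R$ that yields $\Phi$ in model $m'$. The constants depend only on $\kappa,R,\eta,\mathcal M$.*

**Proof:** Lemma 2 and (8) remain valid across models. They use only (5), the common eigenbasis, and the fact that each kernel $\ell$ has rank two. Put $r_i=|\varphi_i|$, $h_m(r)=1-r^{2/m}$ and $h_\infty(r)=-2\log r$. With $f=h_{m'}/h_m$ we now have

$$K_{ii}=h_m(r_i)^2\big(f(r_i)^2-\lambda\big),\qquad h_m(r_i)\ge1/R .$$

All $r_i$ lie in $[0,e^{-1/(2R)}]$, and they are at least $e^{-R}$ if one of the two models is (C). On this compact interval $f$ is positive and continuous. It is also strictly monotone: after a power substitution, $f$ or $1/f$ is a multiple of a chord slope of a strictly convex or strictly concave function.

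The variance assumption implies that at least $\eta n^2$ ordered pairs satisfy $(r_i-r_j)^2\ge\eta$. For these pairs, $|f(r_i)^2-f(r_j)^2|\ge c$. The triangle inequality gives $\sum_i|K_{ii}|\ge cn$, and (8) gives $v(B)\ge cn^2$. There are at most $C^n$ competitors, so Lemma 2 finishes the proof. □

### 2.3 Finite samples

Theorems 1 and 2 use the exact pair $(\Phi,\Gamma)$. Eigenvectors of a large non-normal matrix can be extremely sensitive, so estimation needs a separate argument.

Let $m$ be known, and write $\|M\|_2=\|M\|_F/\sqrt n$. From consecutive records $Y_0,\dots,Y_k$ form

$$\hat\Gamma=\frac1k\sum_{t<k}Y_tY_t^T,\qquad\hat\Gamma_1=\frac1k\sum_{t<k}Y_{t+1}Y_t^T .$$

Define $\hat\Delta$ by substituting $\hat\Gamma$ for $\Gamma$. Let $\hat A$ minimize $\hat\Delta$ over the compact set

$$\big\{B\in\mathcal A_R:\ \|F(B)\hat\Gamma-\hat\Gamma_1\|_2\le(n/k)^{1/4}\big\},\tag{11}$$

and put $\hat A=0$ if this set is empty. Below, $n\to\infty$ with $R$ and $m$ fixed, and we omit the index $n$.

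**Theorem 3 (consistency)**
*Let $\Sigma$ be rotation invariant, with spectrum in a fixed compact subset of $(0,\infty)$ and with $\operatorname{var}(\Sigma)$ bounded away from zero. Let the empirical eigenvalue distribution of $\Phi$ converge weakly to an atomless measure $\mu$ that is not concentrated on the real axis. For odd $m$, assume also that $\mu$ is not concentrated on the imaginary axis. If $k/n\to\infty$, then*

$$\|\hat A-A\|_2\to0\quad\text{in probability},$$

*up to the sign of $\hat A$ when $m$ is even.*

The approximate aliases form a continuum. The next two lemmas show that this continuum is small and that the criterion has no false minimizers in it. Both are stated under the assumptions of Theorem 3. For a deterministic positive sequence $\delta_n\to0$, let

$$\mathcal S=\{B\in\mathcal A_R:\ \|F(B)-\Phi\|_2\le\delta_n\}.$$

**Lemma 4 (few approximate aliases)**
*For each $\varepsilon>0$, the set $\mathcal S$ has an $\varepsilon$-net for $\|\cdot\|_2$ with $e^{o(n^2)}$ elements.*

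**Proof:** Since $B$ commutes with $F(B)$, every $B\in\mathcal S$ satisfies $\|\Phi B-B\Phi\|_2\le2R\delta_n$. Let $\mathcal V$ be spanned by the right singular vectors of $M\mapsto\Phi M-M\Phi$ whose singular values are at most $\sqrt{\delta_n}$. Then $\mathcal S$ lies within $2R\sqrt{\delta_n}$ of the ball of radius $R$ in $\mathcal V$. By the volume bound for nets, it suffices to show $\dim\mathcal V=o(n^2)$.

Suppose $\dim\mathcal V\ge2\eta n^2$ along a subsequence. The commutator map has eigenvalues $\varphi_i-\varphi_j$. As $\mu$ has no atoms, there is an $h\in(0,1)$ such that eventually at least $q=\lceil(1-\eta)n^2\rceil$ of them exceed $h$ in modulus. By Weyl's theorem, the product of the $q$ largest singular values is at least $h^{n^2}$. But at least $\eta n^2$ of these singular values are at most $\sqrt{\delta_n}$. The product is thus at most $C^{n^2}\delta_n^{\eta n^2/2}$, a contradiction. □

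We will use the implication

$$\Sigma\succeq sI\quad\Longrightarrow\quad L_A^{-1}(\Sigma)\succeq\frac s{2R}I\qquad(s>0).\tag{12}$$

To see it, evaluate the quadratic form $\Sigma=L_A(\Gamma)$ at an eigenvector for the smallest eigenvalue of $\Gamma$.

**Lemma 5 (rigidity)**
*If a sequence $B\in\mathcal S$ satisfies $\operatorname{var}(TI)+v(B)/N\to0$, then its $\|\cdot\|_2$-distance to the trivial aliases tends to zero.*

**Proof:** Write $M\approx M'$ for $\|M-M'\|_2\to0$. It suffices to prove the claim along a further subsequence of any subsequence. We may therefore assume that all bounded scalars converge and that all sign choices are constant. In particular, $\lambda$ now denotes a positive limit, and $TI\approx\beta I$ for some real $\beta$.

*Step 1: a tensor equation.* By (7), the operator

$$\mathcal E=L_B^*L_B-\lambda L_A^*L_A=L_A^*(T^*T-\lambda)L_A$$

has squared Frobenius norm $o(n^2)$ on the symmetric matrices. Extend it to all matrices, letting $X\otimes Y$ act by $M\mapsto XMY^T$. Split $A=P+J$ into its symmetric and antisymmetric parts and put $G=A^TA$. Define $P',J',G'$ from $B$ in the same way. Then

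$$L_A^*L_A=\begin{cases}G\otimes I+I\otimes G+2P\otimes P-2J\otimes J&\text{in case (C)},\\ I\otimes I+G\otimes G-2P\otimes P-2J\otimes J&\text{in case (D)}.\end{cases}\tag{13}$$

So $\mathcal E$ is a sum of eight elementary tensors with factors of bounded operator norm. It is self-adjoint and commutes with the transposition map $\mathsf t$. Its squared norm on the symmetric matrices is therefore $\frac12\operatorname{tr}(\mathcal E^2)+\frac12\operatorname{tr}(\mathcal E^2\mathsf t)$. The last term is $O(n)$, because $\operatorname{tr}((X\otimes Y)\mathsf t)=\operatorname{tr}(XY)$. Hence $\|\mathcal E\|_F=o(n)$ on the full space.

*Step 2: a matrix equation.* Let $\Gamma_0=L_A^{-1}(I)$. The singular value decomposition of the tensor gives $\mathcal E=\sum_{l\le8}X_l\otimes Y_l$ with

$$\sum_l\|X_l\|_F\|Y_l\|_F\le\sqrt8\,\|\mathcal E\|_F=o(n).$$

So $\mathcal E(\Gamma_0)$ has trace norm $o(n)$. By (13) its operator norm is bounded, and thus $\mathcal E(\Gamma_0)\approx0$.

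Since $L_B\Gamma_0=TI\approx\beta I$, this says $\beta L_B^*(I)\approx\lambda L_A^*(I)$. Pairing with $\Gamma_0$ yields $\beta^2=\lambda$. Also $\beta>0$, by (12) and $\Gamma_0\approx\beta L_B^{-1}(I)$. Therefore

$$L_B^*(I)\approx\beta L_A^*(I).\tag{14}$$

*Step 3: $B$ is affine in $A$ or $A^T$.* Project both tensor factors of $\mathcal E$ onto the antisymmetric matrices. By (13) and (9), $J'\approx\pm\beta J$.

In case (C), (14) reads $P'\approx\beta P$. In case (D), it reads $I-G'\approx\beta(I-G)$, so $\Pi G'\approx\beta\Pi G$. Projecting both factors of $\mathcal E$ onto the traceless symmetric matrices then gives $\Pi P'\approx\pm\beta\Pi P$. In either case,

$$B\approx\alpha I\pm\beta A^\sharp\quad\text{for some real }\alpha\text{ and some }A^\sharp\in\{A,A^T\}.$$

*Step 4: using the spectrum.* The map $F$ is Lipschitz for $\|\cdot\|_2$ on sets of bounded operator norm. Hence $F(\alpha I\pm\beta A^\sharp)\approx F(A)$. In a unitary Schur basis, $A$ is upper triangular and $A^T$ is lower triangular. Comparing diagonal entries shows that

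$$F(\alpha\pm\beta a^\sharp)=F(a)\tag{15}$$

for almost every $a$ under a limiting eigenvalue distribution of $A$. Here $a^\sharp$ is $a$ or $\bar a$, according to $A^\sharp$. That distribution has no atoms, since $F$ maps it to $\mu$.

Equation (15) says that $\alpha\pm\beta a^\sharp$ lies in $a+2\pi\mathrm i\mathbb Z$ in case (C), or equals $\zeta a$ with $\zeta^m=1$ in case (D). If $\beta\ne1$, each of these countably many real-linear equations has only one solution. So $\beta=\lambda=1$.

In case (C) we now have $B\approx A^\sharp$. In case (D) we have $G'\approx G$, and projecting $\mathcal E$ onto symmetric factors gives $P'\approx\pm P$. Thus $B\approx\pm A^\sharp$.

If $A^\sharp=A^T$, then (15) concentrates $\mu$ on the real axis, or on the imaginary axis when $m$ is odd and the sign is negative. If $B\approx-A$ and $m$ is odd, then $\mu$ is a point mass at zero. These alternatives are excluded by assumption. □

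**Proof of Theorem 3:** The matrix $\Gamma_0$ lies between $I/(2R)$ and $RI$ and solves $L_A(\Gamma_0)=I$. It is therefore a Lyapunov matrix that gives $\|\Phi^h\|\le Ce^{-ch}$. So the autocovariances $\Gamma^{(h)}$ of the records decay exponentially in operator norm. By Isserlis' formula, the mean squared Frobenius error of the empirical autocovariance at lag $l\in\{0,1\}$ is at most

$$\frac1k\sum_{h\in\mathbb Z}\Big((\operatorname{tr}\Gamma^{(h)})^2+\|\Gamma^{(h+l)}\|_F\|\Gamma^{(h-l)}\|_F\Big)\le\frac{Cn^2}k .$$

Thus $\|\hat\Gamma-\Gamma\|_2$ and $\|\hat\Gamma_1-\Phi\Gamma\|_2$ are $O_P(\sqrt{n/k})$. By (12), $\|\Gamma^{-1}\|$ is bounded. With probability tending to one, the set (11) therefore contains $A$ and is contained in $\mathcal S$, where $\delta_n=C(n/k)^{1/4}$.

By (5), $e^{\hat\Delta}-e^{\Delta}$ tends to zero in probability, uniformly on $\mathcal A_R$. Since $e^{\Delta(A)}$ is bounded below,

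$$e^{\Delta(\hat A)-\Delta(A)}\le1+o_P(1).\tag{16}$$

Now put $s=\tau_n(\Sigma)$ and $\sigma^2=\operatorname{var}(\Sigma)$. Substituting $\Sigma=sI+\sigma\sqrt{n/(N-1)}\,W$ in (6) gives

$$e^{\Delta(B)-\Delta(A)}=\frac{s^2}{\sigma^2}\operatorname{var}(\tilde TI)+\frac{2s\,\langle\tilde T^*\Pi\tilde TI,W\rangle}{\sigma\sqrt{n(N-1)}}+\frac{\langle W,\tilde T^*\Pi\tilde TW\rangle}{N-1}.$$

The middle term is a linear form in $W$ of norm $O(1/n)$. The last term has mean $\operatorname{tr}(\tilde T^*\tilde T)/N+O(1/N)$. Fix $B$ and $\varepsilon\in(0,1)$. By Lemma 1, for large $n$ and with probability at least $1-4e^{-c\varepsilon^2n^2}$, the left side is within $\varepsilon$ of

$$\Psi(B):=\frac{s^2}{\sigma^2}\operatorname{var}(\tilde TI)+\frac{\operatorname{tr}(\tilde T^*\tilde T)}N .$$

This is the form that identity (3) takes here.

Both $e^{\Delta(B)-\Delta(A)}$ and $\Psi(B)$ are Lipschitz in $B$ for $\|\cdot\|_2$, with deterministic bounded constants. This follows from three facts:

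- $T\Sigma=L_B\Gamma$ and $TI=L_B\Gamma_0$, where $\|\Gamma\|$ and $\|\Gamma_0\|$ are bounded.
- $\|L_B-L_{B'}\|_F\le C\sqrt N\,\|B-B'\|_2$.
- The singular values of $L_B$ are at least $1/R$, and their ordered vector is 1-Lipschitz in the Frobenius norm of $L_B$.

By Lemma 4 and a union bound, the approximation therefore holds uniformly on $\mathcal S$, in probability. By (7),

$$\Psi(B)\ge1+c\big(\operatorname{var}(TI)+v(B)/N\big).$$

In view of (16), the expression in parentheses tends to zero in probability at $B=\hat A$. Lemma 5 completes the proof. □

### 2.4 Limits of identifiability

The assumptions do not remove the classical ambiguity. Let $A$ be normal, and let $\Phi$ have distinct eigenvalues. Then $L_A^{-1}(I)$ equals $-(A+A^T)^{-1}$ in case (C) and $(I-AA^T)^{-1}$ in case (D). It is the same for all aliases, so $TI=I$ and

$$L_B(\Gamma)=\tau_n(\Sigma)I+T\Pi\Sigma .$$

If $\|\Pi\Sigma\|<\tau_n(\Sigma)/(2R^2)$, this matrix is positive definite by (5). In that case, for every $U$, every alias is a valid Gaussian model with exactly the observed law. If $\Sigma$ is a multiple of $I$, all aliases even share the same noise covariance. Hence the anisotropy in (4) cannot be dropped.

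For example, take model (C) with $R=32$ and $n$ even. Let the eigenvalues of a normal $A$ form conjugate pairs spread uniformly over $[-2,-1]\times[-10\pi,10\pi]$, with distinct exponentials. About nine tenths of the modes lie above the Nyquist frequency, and there are at least $10^{n/2}$ aliases. Since $\nu$ is about $n/2$, Theorem 1 selects the correct one with probability at least $1-2e^{-cn}$.

The dependence on $\nu$ cannot be improved either.

**Theorem 4 (optimality of the exponent)**
*Consider model (C) with $R=5$ and $\kappa=8$. There is an absolute constant $C$ such that the following holds for all large $n$ and all integers $0\le q\le n/C$. There are distinct aliases $A,B$ and an ensemble satisfying (4) such that $\Phi$ has distinct eigenvalues, $2q\le\nu\le2q+1$, and every rule based on $(\Phi,\Gamma)$ errs with probability at least $e^{-C(\nu+1)}$ under $A$ or under $B$.*

**Proof:** Let $A$ be normal and block diagonal, with real parts in $[-2,-1]$ that differ between blocks. It has $q$ rotation blocks of frequency $\pi/2$, one of frequency $\pi-\varepsilon$, and otherwise scalar blocks. Obtain $B$ by changing the frequency $\pi-\varepsilon$ to $-\pi-\varepsilon$. Then $e^A=e^B$ and $\nu=2q+2\sin^2\varepsilon$.

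Let $Z$ be a standard Gaussian vector in the space of symmetric matrices. Take $\Sigma=I+Z/(4\sqrt n)$, conditioned on $\|Z\|\le2\sqrt n$ and $\operatorname{var}(Z)\ge n/4$. This ensemble satisfies (4). By Gaussian concentration, the conditioning event has probability at least $1-e^{-cn}$.

Without conditioning, $\Gamma$ is Gaussian under both models, with the same mean. The operators $L_A$ and $L_B$ are normal and commute. So the Hellinger affinity of the two laws is

$$\prod_{i\le j}\Big(\frac{2t_{ij}}{1+t_{ij}^2}\Big)^{1/2},\qquad t_{ij}=\frac{|b_i+b_j|}{|a_i+a_j|}\in[1/5,5].$$

As $\varepsilon\to0$, all $t_{ij}$ tend to one, except for the $4q$ pairs that join the modified block to another rotation block. For small $\varepsilon$ the affinity is thus at least $\frac12(5/13)^{2q}$.

The two error probabilities of any test sum to at least half the squared affinity. Conditioning changes each of them by at most $e^{-cn}$. One of them is therefore at least $\frac1{16}(5/13)^{4q}-e^{-cn}$, which proves the claim. □

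## 3 Algorithm

Minimizing $\Delta$ by enumeration takes exponential time. Zscheischler et al. (2011) showed that trace conditions survive compression to a subspace. We use the same principle with invariant subspaces of dimension $O(\log n)$. Each of them carries a system of the same type.

---
**Algorithm 1** De-aliasing by compression

1. **Input:** $\Phi$, $\Gamma$, $R$ and an integer $q$.
2. Let $S$ contain the $q$ indices with the largest $\sin^2\theta_i$. For odd $m$, add the $q$ indices with the largest $\cos^2\theta_i$. Close $S$ under conjugation.
3. **For** each index $i$:
   - Let the columns of $H$ be a real orthonormal basis for the span of the left eigenvectors of $\Phi$ indexed by $S\cup\{i,\bar\imath\}$.
   - Minimize $\Delta$ over all aliases for the pair $(H^T\Phi H,\,H^T\Gamma H)$.
   - For even $m$, choose the sign of the minimizer so that it agrees with the first run on $S$.
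   - Record the eigenvalue assigned to $\varphi_i$.
4. **Output:** the matrix with the eigenvectors of $\Phi$ and the recorded eigenvalues.
---

**Theorem 5 (polynomial time)**
*Adopt the assumptions of Theorem 1 with fixed $\kappa,R,m$, and let $\nu\ge\eta n$ for a fixed $\eta>0$. For $q=\lceil C\log n\rceil$ and large $n$, Algorithm 1 returns a trivial alias of $A$ with probability at least $1-2/n$. It uses polynomially many standard matrix operations in exact arithmetic. The constant $C$ and the degree of the polynomial depend on $\kappa,R,m,\eta$.*

**Proof:** Put $A_H=H^TAH$. By invariance, $H^TA=A_HH^T$. Hence

$$F(A_H)=H^T\Phi H,\qquad L_{A_H}(H^T\Gamma H)=H^T\Sigma H .$$

The powers and exponentials of $A_H$ are compressions of those of $A$. The integral and series formulas for $L_A^{-1}$ therefore show $A_H\in\mathcal A_R$.

The matrix $H$ depends only on $\Phi$, and thus not on $U$. The map sending $W$ to the traceless part of $H^TWH$ is the adjoint of the isometric embedding $M\mapsto HMH^T$ of traceless symmetric matrices. So it preserves properties (a) and (b) of Lemma 1, and hence (c), with the same constants. Its value is a positive multiple of the traceless part of $H^T\Sigma H$.

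These are the only properties of the noise used in Lemma 2. Theorem 1 thus applies to each compressed system, whose effective number of oscillating modes is at least $\eta q$. All $n$ runs succeed with probability at least $1-2ne^{-c\eta q}\ge1-2/n$.

Each run enumerates at most $C^{4q+2}=n^{O(1)}$ choices of roots. Membership in $\mathcal A_R$ is checked by solving two Lyapunov equations. □

## 4 Discussion

A generic orientation of the noise covariance suffices to resolve aliasing and subsampling in high-dimensional linear systems. The conclusion holds for every fixed regular system that meets an observable spectral condition. No zero pattern, Nyquist bound or non-Gaussianity is required. Since Theorems 1, 2 and 5 use only $(\Phi,\Gamma)$, they apply equally to non-Gaussian noise of finite variance.

The identification is of the same kind as in the Trace Method. An alias may reproduce the observed law exactly, but only with a noise covariance that is adjusted to its own eigenvalues. Such adjustment is exponentially unlikely under rotation invariance.

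The assumption refers to the coordinates in which the process is measured, and the bounds deteriorate when a few directions dominate the noise. We have not optimized the constants or run experiments, so the dimension needed in practice remains to be determined. We also do not know whether the finite-sample guarantee of Theorem 3 can be attained in polynomial time. Hidden components and temporal averaging are not covered.
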